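# When Is Greedy Optimal? Chromatic Number and Minimax Regret under Nonlinear Graph Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose $N$ arms are the nodes of a known weighted graph. The mean rewards lie in $[0,1]$ and obey a known smoothness budget, and the noise is standard Gaussian. Let $G_\varepsilon$ join two arms when the budget forces their rewards to differ by at most $\varepsilon$, and put
$$\Psi_T=\min_{\varepsilon\ge0}\Big\{\varepsilon T+\sqrt{(\chi(\overline{G_\varepsilon})-1)\,T}\Big\}.$$
A greedy algorithm has regret $O(\Psi_T)$. We determine how far this is from the minimax regret. For every homogeneous symmetric submodular energy, including total variation, all $p$-Laplacian energies and their hypergraph versions, the minimax regret is $\Theta(\Psi_T)$ on every graph and at every horizon. The constants are absolute and do not depend on $p$. For arbitrary convex edge penalties, $\Psi_T$ overestimates the minimax regret by a factor $O(\log N/\log\log N)$, and this order is attained. For general monotone norms of the edge differences, the factor can be $\Omega(N^{1/4})$. The main tool is an isolation theorem, a nonlinear counterpart of the theorems of Gomory–Hu and Foster.

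## 1 Introduction

A multiarmed bandit (MAB) with $N$ unrelated arms has minimax regret of order $\sqrt{NT}$ for $T\ge N$ [24, 20]. When $N$ is large, one hopes to do better by using a graph in which neighbouring arms have similar rewards.

Shreyas, Saha and Bhattacharyya [1] asked which graph parameter measures this gain. They proposed the chromatic number of the complement graph, together with a greedy algorithm. They proved a lower bound for one family of graphs and left weighted graphs open. Similarity can be modelled in many ways, so their proposal raises a general question: *for which notions of smoothness does a chromatic number give the true regret on every graph?*

**Problem Statement.** The learner knows a functional $\mathcal E$ that measures roughness on the graph, and knows that the reward vector satisfies $\mathcal E(f)\le1$. We seek the minimax regret $R_T^*$ for each graph, each $\mathcal E$ and each horizon $T$.

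**Related Works.** The bound in [1] is $\tilde O(\chi(\overline G)\sqrt T)$, for rewards that are linear in a minimum-rank orthonormal representation of $G$. That paper also assumes that adjacent rewards differ by a small constant. We develop this locality assumption and do not treat the orthonormal model.

Spectral bandits [2, 3] use the quadratic Laplacian penalty and bound the regret by an effective dimension. Their lower bound concerns a family of block graphs. Best-arm identification under this penalty is studied in [4] and, using resistance distances, in [5]. Resistance covers and $p$-resistances also appear in online node classification [9, 10].

Playing on a net is standard for Lipschitz bandits [6]. On the Euclidean cube, Singh [7] showed that Besov classes have the same minimax rates as the Hölder classes into which they embed. Our first result is an analogue for arbitrary graphs. General theories [8] express regret through an optimization over the whole reward class, rather than through a graph parameter.

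On the combinatorial side, the theorems of Gomory–Hu [11] and Mader [12] concern cuts ($p=1$), and Foster's theorem [13] concerns resistances ($p=2$). Kalman and Krauthgamer [14] extend Foster's bound, which is linear in $N$, to $p\le2$. For $p>2$ their upper bound is the number of edges. Nonlinear resistance metrics are developed in [15].

**Our results.** We always have $R_T^*\le57\Psi_T$. The reverse comparison depends on the smoothness model.

| Smoothness model | Worst-case value of $\Psi_T/R_T^*$ |
|---|---|
| Homogeneous symmetric submodular energy | $\Theta(1)$ |
| Sum of arbitrary convex edge penalties | $\Theta(\log N/\log\log N)$ |
| Monotone norm of the edge differences | $\Omega(N^{1/4})$ |

- The upper bounds in the first two rows hold for every graph and horizon (Thm. 5). The lower bounds in the last two rows hold for infinitely many $N$ (Thms. 14 and 15). We know of no earlier graph-by-graph characterization of regret for these nonlinear models.
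- The first row rests on an isolation theorem (Thm. 7). If every two of $n$ nodes can be separated at unit energy, then all $n$ can be isolated at once, by disjointly supported functions of total energy $O(1)^p\,n$.
- This theorem also gives a Mader-type bound for every $p\ge1$. It further determines the fat-shattering dimension of $p$-Laplacian balls on every graph, up to constant factors in size and scale (Sec. 5.4).

**Organization.** Sec. 2 defines the models and Sec. 3 gives the algorithm. Sec. 4 states the characterization, with examples. Sec. 5 proves the lower bounds, and Sec. 6 shows where greedy loses.

## 2 Preliminaries and Problem Settings

**Preliminaries.** Let $V=[N]$ with $N\ge2$. We write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum, and set $g^+=g\vee0$ and $g^-=(-g)\vee0$. For an edge $e=uv$, let $|\nabla_ef|=|f_u-f_v|$. Let $\Lambda(N)$ be the least positive integer $L$ with $L^L\ge N$, so that $\Lambda(N)=\Theta(\log N/\log\log N)$.

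**The MAB problem.** In round $t$ the learner plays $i_t\in V$ and observes $f_{i_t}$ plus independent standard Gaussian noise. Its regret is $\mathbb E\sum_{t\le T}(\max_if_i-f_{i_t})$. On $k$ arms with means in $[0,1]$, the policy MOSS [20] has regret at most
$$39\sqrt{kT}+(k-1).\tag{1}$$
See [21, Thm. 9.1].

### 2.1 Problem setting: Smooth Rewards on Graphs

The reward class is $\mathcal F=\{f\in[0,1]^V:\mathcal E(f)\le1\}$, with the budget absorbed into $\mathcal E$. The minimax regret $R_T^*$ is the infimum, over randomized policies, of the largest regret on $\mathcal F$.

**Definition 1 (Energy).** Let $1\le p\le q<\infty$. A continuous $\mathcal E:\mathbb R^V\to[0,\infty)$ is an *energy of growth $(p,q)$* if, for all $f,g\in\mathbb R^V$:

- (E1) $\mathcal E(-f)=\mathcal E(f)=\mathcal E(f+c)$ for every constant $c$;
- (E2) $\mathcal E(f\vee g)+\mathcal E(f\wedge g)\le\mathcal E(f)+\mathcal E(g)$;
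- (E3) $a^p\mathcal E(f)\le\mathcal E(af)\le a^q\mathcal E(f)$ for every $a\ge1$.

It is *homogeneous* if $p=q$.

The basic example is $\sum_ew_e(\max_ef-\min_ef)^p$, where $e$ ranges over the edges of a graph or hypergraph. To check (E2), note that the oscillations of $f\vee g$ and $f\wedge g$ on $e$ have no larger sum, and no larger maximum, than those of $f$ and $g$. Then use that $x^p$ is convex and increasing. Huber penalties have growth $(1,2)$. The Lovász extension of a symmetric submodular set function vanishing on $\emptyset$ has growth $(1,1)$.

**Definition 2 (Convex edge penalty).** This is a functional $\mathcal E(f)=\sum_e\phi_e(|\nabla_ef|)$ on a graph, where each $\phi_e:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\phi_e(0)=0$.

Each $\phi_e$ is then nondecreasing and superadditive. There is no growth condition, so tolerance bands and hard constraints are allowed.

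### 2.2 From Smoothness to a Coloring: Key Intuition

Define the pseudometric
$$d(i,j)=\max_{f\in\mathcal F}|f_i-f_j|.$$
Join distinct arms $i,j$ in $G_\varepsilon$ when $d(i,j)\le\varepsilon$, and write $\chi_\varepsilon=\chi(\overline{G_\varepsilon})$. Playing one arm from each color class gives regret $O(\Psi_T)$.

This strategy uses only what smoothness says about *pairs* of arms. The constraint $\mathcal E(f)\le1$ says much more, and a better learner might exploit it. To rule this out, we must hide a reward near any one of $n$ mutually distant arms, in disjoint regions. Combining the pairwise witnesses directly costs energy of order $n$ per arm. The task is to reduce this cost to a constant.

## 3 Proposed Algorithm

The algorithm combines farthest-first traversal [19] with MOSS.

> **Algorithm 1: Greedy-MOSS**
>
> **input:** pseudometric $d$, horizon $T$.
> 1. Choose any arm $v_1$.
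> 2. For $k=1,\dots,N$, set $r_k=\max_i\min_{l\le k}d(i,v_l)$. If $k<N$, let $v_{k+1}$ be an unused arm attaining this maximum.
> 3. Choose $k$ minimizing $r_kT+\sqrt{(k-1)T}$, and call the minimum $\Gamma_T$.
> 4. Run MOSS on $v_1,\dots,v_k$.

When $\mathcal E$ is convex, each distance is the value of a convex program. No optimal coloring is computed.

**Lemma 3.** *For $k<N$, the arms $v_1,\dots,v_{k+1}$ are pairwise at distance at least $r_k$. Moreover, $\Gamma_T\le\Psi_T\le2\Gamma_T$.*

*Proof.* The first claim holds because the radii are nonincreasing. It implies $\chi_\varepsilon\ge k+1$ for $\varepsilon<r_k$. Hence $r_k\le\varepsilon$ when $k=\chi_\varepsilon$, which gives $\Gamma_T\le\Psi_T$. Assigning each arm to its nearest center partitions $V$ into at most $k$ cliques of $G_{2r_k}$. This gives $\Psi_T\le2\Gamma_T$. ∎

**Theorem 4.** *For every nonempty compact $\mathcal F\subseteq[0,1]^V$, Algorithm 1 has regret at most $57\Psi_T$.*

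*Proof.* Some center is within $r_k$ of the best reward. If $k=1$, the regret is at most $r_1T$. Otherwise $k\le2(k-1)$. Also $k-1\le T$, because $\Gamma_T\le r_1T\le T$. By (1), the regret is at most $r_kT+(39\sqrt2+1)\sqrt{(k-1)T}\le57\Gamma_T$. ∎

## 4 Towards Interpretable Bounds

Throughout, $A=7300$. We have not optimized this constant.

**Theorem 5.** *Let $T\ge1$.*

*(a) For every energy of growth $(p,q)$,*
$$\tfrac1{32}A^{-q/p}\,\Psi_T\le R_T^*\le57\,\Psi_T.$$
*In particular, $R_T^*=\Theta(\Psi_T)$ with absolute constants for every homogeneous energy.*

*(b) For every convex edge penalty on any graph,*
$$\frac{\Psi_T}{2560\,\Lambda(N)}\le R_T^*\le57\,\Psi_T.$$

The upper bounds are Thm. 4. The lower bounds are proved in Sec. 5.

### 4.1 Implications of the Regret Bound

**Example-1: Total variation.** Suppose $\sum_ew_e|\nabla_ef|\le B$. Let $\lambda(i,j)$ be the minimum weight of a cut separating $i$ from $j$. Decomposing $f$ into level sets gives $d(i,j)=\min\{1,B/\lambda(i,j)\}$.

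The relation $\lambda(i,j)\ge\ell$ is an equivalence relation, so every $G_\varepsilon$ is a disjoint union of cliques. Let $\kappa(\ell)$ be the number of its classes. On every weighted graph,
$$R_T^*=\Theta\Big(\min\Big\{T,\ \inf_{\ell>0}\big(BT/\ell+\sqrt{(\kappa(\ell)-1)T}\big)\Big\}\Big).$$
Thus edge connectivity determines the regret. The same formula holds for hypergraph cuts and symmetric submodular functions.

**Example-2: $p$-Laplacian smoothness.** Suppose $\sum_ew_e|\nabla_ef|^p\le B^p$, and let
$$\mathrm{cap}_p(i,j)=\min\Big\{\sum_ew_e|\nabla_ef|^p:f_i-f_j=1\Big\}.$$
Then $d(i,j)=\min\{1,B\,\mathrm{cap}_p(i,j)^{-1/p}\}$. For $p=2$, the capacity is the reciprocal of the effective resistance.

For instance, take $p>1$, $B=1$ and a path with weights $(N-1)^{p-1}$. Then $d(i,j)=(|i-j|/(N-1))^{1-1/p}$. For $N\ge T$, the minimax regret is $\Theta(T^{(2p-1)/(3p-2)})$.

**Example-3: Locality.** Suppose, as in [1], that $|\nabla_ef|\le b<1$ on every edge of $G$. Then $d=\min\{1,b\cdot\mathrm{dist}_G\}$ and $G_b=G$, so the regret is $O(bT+\sqrt{\chi(\overline G)T})$. Here the usual Lipschitz construction [6] gives $R_T^*=\Theta(\Psi_T)$: apply Lemma 6 below to the cones $(1-2d(i,\cdot)/r)^+$, with $\gamma=1/3$.

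## 5 Lower Bound

### 5.1 From Disjoint Bumps to Regret

A *bump* is a function $h:V\to[0,1]$ with maximum $1$.

**Lemma 6.** *Let $0<\gamma\le1/3$. Suppose that, whenever $n\ge2$ arms are pairwise at distance at least $r>0$, there are more than $n/2$ bumps $h$ with pairwise disjoint supports such that $\Delta h\in\mathcal F$ for all $0\le\Delta\le\gamma r$. Then $R_T^*\ge\gamma\Psi_T/16$.*

*Proof.* We use the standard change of measure [24]. Fix a policy and $k<N$ with $r_k>0$. Lemma 3 and the hypothesis give $m\ge\max\{2,k/2\}$ bumps. Put
$$\Delta=\min\{\gamma r_k,\tfrac12\sqrt{m/T}\}.$$

Under the reward vector $0$, the support of some bump $h$ is played at most $T/m$ times in expectation. The relative entropy between the laws of the interaction under $0$ and under $\Delta h$ is therefore at most $T\Delta^2/(2m)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

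So under $\Delta h$ the support is played at most $T/m+T/4\le3T/4$ times in expectation. Every other play costs $\Delta$. Hence
$$R_T^*\ge\frac{\Delta T}4\ge\frac\gamma4\min\{r_kT,\sqrt{kT}\}.$$

Let $Q=\max_{k\le N}\min\{r_kT,\sqrt{kT}\}$, so that $R_T^*\ge\gamma Q/4$. Take the least $k$ with $r_kT\le\sqrt{kT}$, which exists because $r_N=0$. Then $r_kT\le Q$, and minimality gives $\sqrt{(k-1)T}\le Q$. Thus $\Psi_T\le2\Gamma_T\le4Q$. ∎

### 5.2 The Isolation Theorem

Call $U\subseteq V$ *separated* if, for all distinct $i,j\in U$, some $f\in\mathbb R^V$ has $f_i-f_j\ge1$ and $\mathcal E(f)\le1$. An *isolating family* for $U$ consists of bumps $(h_i)_{i\in U}$ with $h_i(i)=1$ and pairwise disjoint supports in $V$.

**Theorem 7 (Isolation).** *Let $\mathcal E$ be an energy of growth $(p,q)$. Every separated set of $n$ nodes has an isolating family with $\sum_i\mathcal E(h_i)\le A^qn$.*

On graphs, the total variation and quadratic cases can be deduced from [11] and [13], which rely on cut uncrossing and linear algebra respectively. Our proof uses only (E1)–(E3). It borrows region growing from [16], and a slowly increasing potential in the spirit of [17].

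Constants have zero energy, by (E1) and (E3). Hence (E1) and (E2) give
$$\mathcal E(f\wedge g)\le\mathcal E(f)+\mathcal E(g),\qquad \mathcal E(g^+)+\mathcal E(g^-)\le\mathcal E(g).\tag{2}$$
Let $\Phi(U)$ be the infimum of the total energy of an isolating family for $U$.

**Lemma 8 (Small sets).** *A separated set of $m$ nodes has an isolating family in which each bump has energy at most $2^q(m-1)$.*

*Proof.* For each unordered pair $\{i,j\}$, double and shift a separating function to get $g$ with $g_i\ge1$, $g_j\le-1$ and $\mathcal E(g)\le2^q$. Set $g^{ij}=g^+\wedge1$ and $g^{ji}=g^-\wedge1$. These have disjoint supports. Take $h_i=\bigwedge_{j\ne i}g^{ij}$ and apply (2). For $m=1$, take the constant $1$. ∎

The next lemma lets many bumps share the cost of one cutoff function.

**Lemma 9 (Gluing).** *Let $U=U_1\cup U_2$, where the two sets may overlap. If $g\ge1$ on $U\setminus U_2$ and $g\le-1$ on $U\setminus U_1$, then*
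$$\Phi(U)\le\Phi(U_1)+\Phi(U_2)+\mathcal E(g).$$

*Proof.* First let $a_1,\dots,a_s\ge0$ have disjoint supports, and let $z\ge0$. Put $z_0=z$ and $z_l=z_{l-1}\vee a_l$. Disjointness gives $a_l\wedge z_{l-1}=a_l\wedge z$. So (E2) reads
$$\mathcal E(a_l\wedge z)+\mathcal E(z_l)\le\mathcal E(a_l)+\mathcal E(z_{l-1}).$$
Summing over $l$ yields
$$\sum_l\mathcal E(a_l\wedge z)\le\mathcal E(z)+\sum_l\mathcal E(a_l).\tag{3}$$

Now let $(a_i)$ and $(b_i)$ be isolating families for $U_1$ and $U_2$. Define
$$h_i=\begin{cases}a_i\wedge g^+,&i\in U\setminus U_2,\\ a_i\wedge b_i,&i\in U_1\cap U_2,\\ b_i\wedge g^-,&i\in U\setminus U_1.\end{cases}$$
Each $h_i$ is a bump with $h_i(i)=1$. If two indices lie in a common set $U_1$ or $U_2$, their bumps are disjoint because of that set's family. Otherwise they are disjoint because $g^+\wedge g^-=0$.

Apply (3) to the first and third groups, and (2) to the second. The total energy is at most $\sum_i\mathcal E(a_i)+\sum_i\mathcal E(b_i)+\mathcal E(g^+)+\mathcal E(g^-)$. A final use of (2) completes the proof. ∎

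*Proof of Thm. 7.* Put $\theta(n)=1-\tfrac12n^{-1/(3q)}$. This is increasing in $n$ and lies in $[\tfrac12,1)$. We prove by induction that every separated set $U$ of size $n$ satisfies
$$\Phi(U)\le A^q\,n\,\theta(n)^q.\tag{4}$$
Let $m=\lceil8^q\rceil$. If $n\le m$, Lemma 8 gives $\Phi(U)\le16^qn$, which implies (4). So assume $n>m$.

*Step 1: a cheap bump with small support.* Apply Lemma 8 to any $m$ nodes of $U$. The resulting supports are disjoint. Hence one of the bumps, $h$, has at most $n/m\le8^{-q}n$ nodes of $U$ in its support. Its energy is at most $16^q$, and it equals $1$ at some node of $U$.

*Step 2: a thin layer.* For $k\ge0$ define
$$y_k=1+\frac k{18},\qquad s_k=|\{i\in U:h(i)\ge1/y_k\}|,\qquad x_k=s_k^{1/(3q)}.$$
The sequence $x_k$ is nondecreasing and bounded, and $x_0\ge1$. Let $k$ be the first index with $x_{k+1}\le x_k+1/18$, and write $x=x_k$. All earlier increments exceed $1/18$, so $x\ge y_k$. Therefore $\delta=1/y_k-1/y_{k+1}$ satisfies
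$$1/\delta=18\,y_ky_{k+1}\le19x^2.$$

Put
$$U_1=\{i\in U:h(i)\ge1/y_{k+1}\},\qquad U_2=\{i\in U:h(i)<1/y_k\},$$
$$g=\frac{2h-1/y_k-1/y_{k+1}}\delta.$$
The sets $U_1$ and $U_2$ cover $U$. They are nonempty proper subsets, of sizes $s_{k+1}$ and $n-s_k$. The function $g$ meets the hypothesis of Lemma 9. By (E1) and (E3),
$$\mathcal E(g)^{1/q}\le16\cdot\frac2\delta\le608x^2.$$

*Step 3: paying for the overlap.* Let $\psi(y)=y^3-y^2/2$. By induction, $\Phi(U_1)^{1/q}\le A\psi(x_{k+1})$. On $[x,x+1/18]$ we have $\psi'(y)=3y^2-y\le3x^2$. Hence
$$\psi(x_{k+1})\le\psi(x)+x^2/6=x^3-x^2/3.$$
Since $A\ge12\cdot608$,
$$\big(\Phi(U_1)+\mathcal E(g)\big)^{1/q}\le A\Big(x^3-\frac{x^2}3\Big)+608x^2\le Ax^3\Big(1-\frac1{4x}\Big).$$
Step 1 gives $n\ge8^qs_k$, that is, $n^{1/(3q)}\ge2x$. So $\theta(n)\ge1-1/(4x)$, and therefore
$$\Phi(U_1)+\mathcal E(g)\le A^qs_k\,\theta(n)^q.$$
Induction and the monotonicity of $\theta$ also give $\Phi(U_2)\le A^q(n-s_k)\theta(n)^q$. Lemma 9 now yields (4). Since $\theta(n)<1$, an actual family has total energy at most $A^qn$. ∎

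*Proof of Thm. 5(a).* Suppose $n$ arms are pairwise at distance at least $r>0$, so that $r\le1$. They form a separated set for the energy $f\mapsto\mathcal E(rf)$. By Thm. 7, more than $n/2$ of the isolating bumps satisfy $\mathcal E(rh_i)\le2A^q$. By (E3), these satisfy $\Delta h_i\in\mathcal F$ for all $0\le\Delta\le\gamma r$, where $\gamma=(2A^q)^{-1/p}\ge A^{-q/p}/2$. Apply Lemma 6. ∎

### 5.3 Arbitrary Convex Penalties

Without (E3), rescaling a thin layer can cost infinite energy. We instead select few separating functions by a greedy rule, modelled on the greedy spanner [18], and then sample their layers.

**Lemma 10.** *Let $\mathcal E$ be a convex edge penalty and $\mu$ a pseudometric on $V$. Suppose the nodes of $U$ are pairwise at $\mu$-distance at least $2a$. Then the functions $b_i=(a-\mu(i,\cdot))^+$, for $i\in U$, have disjoint supports, and*
$$\sum_i\mathcal E(b_i)\le2\sum_{e=uv}\phi_e(\mu(u,v)).$$

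*Proof.* The supports are disjoint open balls. So at most two of the $b_i$ vary across an edge $uv$, and each varies by at most $\mu(u,v)$. ∎

**Theorem 11.** *Let $\mathcal E$ be a convex edge penalty and $L=\Lambda(N)$. Every separated set $U$ of $n$ nodes has an isolating family with $\sum_i\mathcal E(h_i/(80L))\le n$.*

*Proof.* Shifting and truncating do not increase $\mathcal E$. So for each pair $P\subseteq U$ there is $f^P:V\to[0,1]$, of energy at most $1$, that takes the values $0$ and $1$ on $P$.

Let $J=8L$. Write $f^P$ as the sum of its $J$ *layers*
$$\Big(f^P-\frac{s-1}J\Big)^+\wedge\frac1J,\qquad s=1,\dots,J.$$
A layer *splits* two nodes if its values on them differ by $1/J$. At least $J|f^P_u-f^P_v|-2$ layers of $f^P$ split $u$ and $v$.

*Step 1: greedy selection.* Scan the pairs of $U$ in any order. Select a pair if it is split by fewer than $J/4$ layers in total, among the functions of the pairs selected so far. Let $S$ be the set of selected pairs. At the end, every pair of $U$ is split by at least $J/4$ layers of selected functions, since a selected pair is split by all $J$ of its own layers.

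*Step 2: $|S|\le4nL$.* View $S$ as a graph on $U$ and scan its edges in reverse order of selection. Keep an edge unless it closes a cycle of length at most $2L$ with edges already kept. The kept graph has girth greater than $2L$. By the Moore bound it has at most $n^{1+1/L}+n\le2nL$ edges.

If $P$ is not kept, its endpoints are joined by a path of fewer than $2L$ edges, all selected after $P$. The function $f^P$ changes by $1$ along this path. Its layers therefore split the edges of the path at least $J-4L=J/2$ times in total.

By the selection rule, there are at most $|S|J/4$ incidences in which a layer of an earlier selected function splits a later selected pair. So at most half of the edges of $S$ are not kept, and $|S|\le4nL$.

*Step 3: sampling layers.* Form a random set $\Omega$ by including each layer of each selected function independently with probability $1/J$. Define the pseudometric
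$$\mu(u,v)=\mathbb E\max_{\sigma\in\Omega}|\sigma_u-\sigma_v|,$$
where an empty maximum is $0$. For distinct $i,j\in U$, Step 1 gives
$$\mu(i,j)\ge\frac{1-e^{-1/4}}J\ge\frac1{5J}.$$
For an edge $e=uv$, Jensen's inequality and then superadditivity give
$$\phi_e(\mu(u,v))\le\mathbb E\sum_{\sigma\in\Omega}\phi_e(|\nabla_e\sigma|)\le\frac1J\sum_{P\in S}\phi_e(|\nabla_ef^P|).$$
The second inequality uses that the layer differences of $f^P$ across $e$ sum to $|\nabla_ef^P|$.

Apply Lemma 10 with $a=1/(10J)=1/(80L)$. The total energy of the $b_i$ is at most $2|S|/J\le n$. Take $h_i=b_i/a$. ∎

*Proof of Thm. 5(b).* Given $n$ arms pairwise at distance at least $r$, apply Thm. 11 to $f\mapsto\mathcal E(rf)$. More than $n/2$ of the bumps have $\mathcal E(rh_i/(80L))\le2$. By convexity, Lemma 6 applies with $\gamma=1/(160L)$. ∎

### 5.4 Two By-products

In this subsection $\mathcal E(f)=\sum_ew_e|\nabla_ef|^p$ on a weighted graph, with $p\ge1$.

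**Corollary 12.** *If the total edge weight is $W>0$, some two nodes satisfy $\mathrm{cap}_p(i,j)\ge2W/(A^pN)$.*

*Proof.* Let $c$ be the largest pairwise capacity. Then $V$ is separated for $\mathcal E/c$. Its only isolating family consists of the node indicators, whose total energy is $2W/c$. Apply Thm. 7. ∎

The exponential dependence on $p$ is necessary. In the complete graph, $2W/N=N-1$, while $\mathrm{cap}_p\le1+2^{1-p}(N-2)$.

A set of nodes is *$\varepsilon$-shattered* if there are thresholds $t_i$ such that every sign vector $\xi$ admits $f^\xi\in\mathbb R^V$ with $\mathcal E(f^\xi)\le1$ and $\xi_i(f^\xi_i-t_i)\ge\varepsilon$ on the set. Let $\mathrm{fat}(\varepsilon)$ be the largest size of such a set. Let $\mathrm{sep}(\varepsilon)$ be the largest $n$ for which some $n$ nodes have all pairwise capacities at most $\varepsilon^{-p}/n$.

**Corollary 13.** *For every $\varepsilon>0$, we have $\mathrm{sep}(2A\varepsilon)\le\mathrm{fat}(\varepsilon)\le2\,\mathrm{sep}(\varepsilon/16)$.*

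*Proof.* Take $n$ nodes witnessing $\mathrm{sep}(2A\varepsilon)$. Thm. 7, applied to $(2A\varepsilon)^pn\,\mathcal E$, gives bumps with $\sum_i\mathcal E(h_i)\le(2\varepsilon)^{-p}$. At most two bumps vary across any edge, so $\mathcal E(\varepsilon\sum_i\xi_ih_i)\le1$. These functions shatter the nodes.

Conversely, let $n$ nodes be $\varepsilon$-shattered. For uniformly random signs, put $\mu(u,v)=(\mathbb E|f^\xi_u-f^\xi_v|^p)^{1/p}$. The values at two shattered nodes differ by at least $2\varepsilon$ with probability at least $1/4$. So their $\mu$-distance is at least $\varepsilon/2$.

Lemma 10 gives disjointly supported functions of height $\varepsilon/4$ and total energy at most $2$. More than half of them have energy at most $4/n$. Their centers have pairwise capacities at most $(4/\varepsilon)^p\cdot4/n\le(\varepsilon/16)^{-p}/n$. ∎

## 6 Where Greedy Loses

First, the factor in Thm. 5(b) has the correct order.

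**Theorem 14.** *For infinitely many $N$, there is a convex edge penalty on an $N$-node graph such that $\Psi_T/R_T^*=\Omega(\Lambda(N))$ at $T=N$.*

*Proof.* For each $L\ge9$ there is an $L$-regular graph $G$ of girth at least $L$ with $N\le L^L$ nodes [22]. Then $\Lambda(N)\le L$, and the girth forces $N\ge L^2$. Put $\phi_e(x)=(x-1/L)^+$ on every edge.

*All arms are far apart.* Fix $i\ne j$. If $\mathrm{dist}_G(i,j)\ge L/3$, let $H=G$. Otherwise obtain $H$ by deleting one edge of a shortest path from $i$ to $j$. In both cases $\mathrm{dist}_H(i,j)\ge L/3$, in the second case because of the girth.

The function $f=(1/3-\mathrm{dist}_H(i,\cdot)/L)^+$ pays a penalty only on the deleted edge, and that penalty is at most $1/3$. So $f\in\mathcal F$ and $d(i,j)\ge1/3$. Hence $\Psi_N\ge N/3$.

*Many arms are nearly optimal.* Let $f\in\mathcal F$. At any node $v$, fewer than $L/4$ neighbours $u$ have $f_u<f_v-5/L$, because each costs more than $4/L$. Starting at a best arm, we can therefore take four non-backtracking steps, with at least $L/2$ choices each time, losing at most $5/L$ per step. The girth makes the endpoints distinct. So at least $(L/2)^4$ arms are within $20/L$ of the best reward.

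Sample $k=\lceil N/L^2\rceil$ arms independently and uniformly. They miss this set with probability at most $e^{-L^2/16}\le1/L$. By (1), running MOSS on the sample has regret at most $21N/L+39\sqrt{kN}+k=O(N/L)$. ∎

Second, convexity and dependence on edge differences do not suffice by themselves. A norm on edge vectors is *monotone* if it cannot increase when the absolute values of the coordinates decrease.

**Theorem 15.** *For infinitely many $N$, there are a monotone norm on the edges of $K_N$ and a horizon $T$ such that $\mathcal E(f)=\|\nabla f\|$ has $\Psi_T/R_T^*=\Omega(N^{1/4})$.*

*Proof.* We use the polynomial design of [23]. Let $s\ge5$ be prime. The nodes are the $s^2$ points of $\mathbb F_s^2$ and the $s^4$ polynomials over $\mathbb F_s$ of degree at most $3$. For a polynomial $c$, let $g^c$ be the indicator of the set consisting of the node $c$ and the points $(x,c(x))$. Define
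$$\|z\|=\min\Big\{\sum_c\lambda_c:\ \lambda\ge0,\ \ |z_e|\le\sum_c\lambda_c|\nabla_eg^c|\ \text{ for all }e\Big\}.$$
Every two nodes are distinguished by some $g^c$, so this is a monotone norm.

Each $g^c$ lies in $\mathcal F$, so distinct polynomial nodes are at distance $1$. With $T=s^4$ we get $\Psi_T\ge T/2$.

Now let $f\in\mathcal F$, with weights $\lambda$ of sum at most $1$ certifying this. For every polynomial $c$ and every $x$,
$$|f_c-f_{(x,c(x))}|\le\sum_{c'\ne c}\lambda_{c'}\,\mathbf 1[c'(x)=c(x)].$$
Distinct polynomials agree at no more than three values of $x$. So the right side averages at most $3/s$ over $x$, and some point node is within $3/s$ of the best reward. MOSS on the point nodes has regret at most $3T/s+39s\sqrt T+s^2=O(s^3)$. ∎

## 7 Conclusion and Future Works

For homogeneous submodular smoothness, the chromatic numbers $\chi(\overline{G_\varepsilon})$ determine the minimax regret on every weighted graph, and a greedy algorithm attains it up to an absolute constant. For general convex edge penalties, the worst-case loss of this description is $\Theta(\log N/\log\log N)$. For general monotone norms the loss can be polynomial, and we have not determined its exact exponent.

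Our algorithm needs to know $\mathcal E$ and its budget, and adapting to them remains open. So does the best constant in Thm. 7.

## References

[1] Shreyas S, A. Saha, C. Bhattacharyya. Be greedy: How chromatic number meets regret minimization in graph bandits. *UAI*, 2019.

[2] M. Valko, R. Munos, B. Kveton, T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.

[3] T. Kocák, R. Munos, B. Kveton, S. Agrawal, M. Valko. Spectral bandits. *JMLR* 21, 2020.

[4] T. Kocák, A. Garivier. Best arm identification in spectral bandits. *IJCAI*, 2020.

[5] P. Thaker, M. Malu, N. Rao, G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. *NeurIPS*, 2022.

[6] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[7] S. Singh. Continuum-armed bandits: A function space perspective. *AISTATS*, 2021.

[8] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

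[9] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. *ALT*, 2008.

[10] M. Herbster, G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. *COLT*, 2009.

[11] R. Gomory, T. C. Hu. Multi-terminal network flows. *J. SIAM* 9, 1961.

[12] W. Mader. Ein Extremalproblem des Zusammenhangs von Graphen. *Math. Z.* 131, 1973.

[13] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.

[14] L. Kalman, R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

[15] S. Puchert, M. Schmidt. Nonlinear resistance forms. arXiv:2507.03426, 2025.

[16] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[17] J. Komlós, E. Szemerédi. Topological cliques in graphs. *Combin. Probab. Comput.* 3, 1994.

[18] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.

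[19] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[20] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[21] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[22] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.

[23] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.* 49, 1994.

[24] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.
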